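Claude

*Autonomous unpublished manuscript*

UDC 519.853.62

# ON THE ORACLE COMPLEXITY OF GRADIENT SLIDING FOR GENERALIZED LINEAR MODELS

We count the oracle calls needed to minimize a smooth convex function plus the average of $m$ scalar losses of known linear forms. For convex Lipschitz losses on a ball, the accelerated number of gradients is attained together with $O(m\ln(1/\varepsilon))$ loss evaluations. For $\varepsilon\lesssim 1/m$ and high dimension, both counts are optimal up to constants, even among randomized methods. For smooth nonconvex losses with a strongly convex total, and $m$ polynomially large in the condition number $\kappa$, every deterministic method that uses $\tilde O(\sqrt\kappa)$ gradients needs $\tilde\Omega(m\sqrt\kappa)$ loss evaluations.

## 1. Introduction

In regularized empirical risk minimization, the regularizer $f$ and the $m$ data terms are often accessed separately and at different costs. Gradient sliding [2] gives each part its own oracle count. Dvinskikh, Omelchenko, Gasnikov and Tyurin [1] combined it with variance reduction. Under the condition $mL_f\le L_g$ they obtained $\tilde O(\sqrt{L_f/\mu})$ gradients of $f$ and $\tilde O(\sqrt{mL_g/\mu})$ gradients of summands. See [3, 4] for later developments.

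These counts are optimal up to logarithms for general convex summands [5]. However, the application in [1] is a generalized linear model, in which each summand is a scalar loss of one linear form. The hard summands of [5] depend on many linear forms, so they do not settle this case. In fact, Dong, Jiang, Lee, Padmanabhan and Ye [6] minimize sums of low-dimensional convex functions with a nearly linear number of subgradients. Their method would treat $f$ as one more summand, of full dimension, without using its smoothness.

This note studies how far the counts of [1] can be improved for generalized linear models with known features. The answer depends on whether the losses are convex.

For convex $M$-Lipschitz losses on a ball of radius $R$, we attain $O(1+\sqrt{L_fR^2/\varepsilon})$ gradients and $O(m\ln(2MR/\varepsilon))$ loss evaluations simultaneously (Theorem 1). A randomized lower bound matches the second count when $\varepsilon\lesssim MR/m$ and the dimension is at least $m$ (Theorem 2).

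The problem statement in [1, Section 2] explicitly requires convexity only of the whole objective, and nonconvex summands do arise in applications [7]. Our main lower bound, Theorem 3, concerns nonconvex losses. If $m\ge\kappa^{12}$, a deterministic method with a nearly optimal number of calls to $f$ needs as many loss evaluations as the ordinary fast gradient method, up to logarithms. We know of no earlier lower bound with a polynomial factor beyond $m$ for scalar losses with known features.

The three theorems are proved in Section 2. Section 3 returns to the example of [1].

## 2. Main results

Consider the problem
$$F(x)=f(x)+g(x)\to\min,\qquad g(x)=\frac1m\sum_{k=1}^m g_k(\langle a_k,x\rangle),\qquad x\in\mathbb R^n,\tag{1}$$
where $\|a_k\|\le1$ in the Euclidean norm and $f$ is convex with $L_f$-Lipschitz gradient.

The method knows the vectors $a_k$ and the parameters of the class. A call to $f$ returns $f(x)$ and $\nabla f(x)$. A loss evaluation at $(k,t)$ returns $g_k(t)$ and $g_k'(t)$, which is a fixed subgradient at a kink. We denote the numbers of these calls by $N_f$ and $N_g$. All other computation is free. The letters $c,C$ denote positive absolute constants.

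### A method for convex losses

We minimize over $Q=\{\|x\|\le R\}$. Let the $g_k$ be convex and $M$-Lipschitz on $\mathbb R$, and let $0<\varepsilon\le MR$. Refining piecewise linear approximations is a classical idea [8]. What we need is a refinement rule that costs no extra logarithm in either count.

Fix a minimizer $x_*$ and put $t_k^*=\langle a_k,x_*\rangle$. Take subgradients $y_k\in\partial g_k(t_k^*)$ that satisfy the optimality condition, and set
$$V_k(t)=g_k(t)-g_k(t_k^*)-y_k(t-t_k^*)\ge0.$$
Convexity of $f$ gives
$$\frac1m\sum_kV_k(\langle a_k,x\rangle)\le F(x)-F_*,\qquad x\in Q.\tag{2}$$

*One step.* Suppose $F(x)-F_*\le\Delta$, where $\Delta\ge\varepsilon$, and put $\delta=\Delta/16$. Fix $k$ and omit this index. Let $t_0=\langle a,x\rangle$. For $h=2R,R,R/2,\dots$ compute
$$t_h=h\lfloor t_0/h\rfloor,\qquad w(h)=g'(t_h+2h)-g'(t_h-h),$$
and stop at the first level $h_0$ with $h_0w(h_0)\le\delta$. Derivatives found in earlier steps are reused. The intervals $[t_h-h,t_h+2h]$ are nested, so $hw(h)$ at least halves from each level to the next.

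For $0<r\le2R$, let $h$ be the smallest visited level with $h\ge r$, and define
$$\gamma(t_0+r)=g'(t_h+2h),\qquad \gamma(t_0-r)=g'(t_h-h),\qquad U(t)=\int_{t_0}^t\gamma .$$
The function $U$ is known and convex, and $U(t)\ge g(t)-g(t_0)$.

If $r>h_0$, then $t_h+2h<t_0+4r$, so $\gamma(t_0+r)\le g'(t_0+4r)$. If $r\le h_0$, this inequality holds with $w(h_0)$ added on the right. Integrating, and arguing symmetrically to the left of $t_0$, we get
$$U(t_0+u/4)\le\tfrac14\bigl(g(t_0+u)-g(t_0)\bigr)+\delta,\qquad |u|\le2R.$$
Hence the function
$$\Phi(z)=f(z)+g(x)+\frac1m\sum_kU_k(\langle a_k,z\rangle)$$
majorizes $F$ on $Q$ and satisfies $\Phi(\frac34x+\frac14x_*)\le F_*+\frac34\Delta+\delta$. Every $\delta$-minimizer $x^+$ of $\Phi$ on $Q$ therefore has $F(x^+)-F_*\le\frac78\Delta$.

*Gradients of $f$.* The difference $\Phi-f$ is convex and known up to a constant. The composite fast gradient method [9] thus finds $x^+$ with $O(1+\sqrt{L_fR^2/\delta})$ gradients. While $\delta\ge L_fR^2/2$, we instead replace $f$ by its linearization at zero, which requires one gradient in total.

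Start by minimizing $f$ on $Q$ to accuracy $MR$, which permits $\Delta=3MR$. Then $O(\ln(2MR/\varepsilon))$ steps suffice. Their gradient counts form a geometric series with sum $O(1+\sqrt{L_fR^2/\varepsilon})$.

*Loss evaluations.* Put $b=\max\{V(t_0),\Delta\}$, and call a visited level *steep* if $hw(h)>4b$. In one step, one loss has at most
$$8+\log_2(b/\Delta)\le8+2V(t_0)/\Delta$$
visited levels that are not steep. By (2), this is at most $10m$ for all losses together.

We count the distinct steep pairs $(h,t_h)$ of one loss over the whole run. At a steep level, either $V'(t_h+2h)>2b/h$ or $V'(t_h-h)<-2b/h$. In the first case assign to the pair the dyadic interval $I=[t_h+3h,t_h+4h)$. For $t\in I$, convexity gives
$$V(t)\ge2b\ge2\varepsilon,\qquad V'(t)\ge\frac{V(t)-V(t_0)}{4h}\ge\frac{V(t)}{8h}.$$
Distinct pairs give distinct intervals, and a point lies in at most one interval of each length. Consequently $\sum_{I\ni t}|I|^{-1}\le16V'(t)/V(t)$ at every covered point.

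All these intervals lie in $[t^*,9R]$, where $V\le20MR$. Their number is
$$\int\sum_{I\ni t}|I|^{-1}\,dt\le16\ln(10MR/\varepsilon).$$
The second case is symmetric. Each pair costs at most two evaluations, so we obtain

**Theorem 1.** *Let $f$ be convex with $L_f$-Lipschitz gradient, let the losses be convex and $M$-Lipschitz, and let $0<\varepsilon\le MR$. A deterministic method solves (1) on $Q$ to accuracy $\varepsilon$ with*
$$N_f=O\bigl(1+\sqrt{L_fR^2/\varepsilon}\bigr),\qquad N_g=O\bigl(m\ln(2MR/\varepsilon)\bigr).$$
*It uses no function values.*

Note the consequence for strongly convex problems on $\mathbb R^n$. Suppose $F$ is $\mu$-strongly convex, the losses are convex with $L_g$-Lipschitz derivatives, and $F(0)-F_*\le\Delta$. Take $R=\sqrt{2\Delta/\mu}$. Move the linear terms $g_k'(0)t$ into $f$ and continue the losses linearly outside $[-R,R]$. Theorem 1 with $M=(L_g+\mu)R$ reaches accuracy $\Delta/2$ with
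$$N_f=O\bigl(1+\sqrt{L_f/\mu}\bigr),\qquad N_g=O\bigl(m\ln(2+L_g/\mu)\bigr).\tag{3}$$

### A matching lower bound for convex losses

We use $m$ independent copies of the bisection construction of Nemirovski and Yudin [10], counting disclosed bits in the spirit of [11]. The argument is standard. We include it to cover the smoothed losses of [1].

Let $f=0$ and let the $a_k$ be orthonormal. Put
$$d=\Bigl\lfloor\log_{32}\frac{MR}{8\varepsilon\sqrt m}\Bigr\rfloor,\qquad \rho_j=\frac{R}{\sqrt m}8^{-j},\qquad M_j=M4^{-j},$$
and assume $d\ge8$. Then $M_d\rho_d\ge8\varepsilon$.

Each loss receives its own independent uniform signs $\xi_1,\dots,\xi_d$. Starting from $\theta_0=b_0=0$, define
$$\theta_j=\theta_{j-1}+\xi_j\rho_j,\qquad b_{j+1}=b_j+M_j\rho_j/4,\qquad \varphi_j(t)=b_j+M_j|t-\theta_j|.$$
The loss at $t$ is the average of $\max_{j\le d}\varphi_j$ over $[t-\rho_d/16,t+\rho_d/16]$. It is convex and $M$-Lipschitz. Its derivative has Lipschitz constant at most $16M/\rho_d\le2M^2/\varepsilon$.

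The intervals $I_j=(\theta_j-\rho_j/2,\theta_j+\rho_j/2)$ are nested, and the two values of $\xi_j$ give disjoint $I_j$. Moreover,
$$\varphi_{j+1}(t)-\varphi_j(t)\le M_j\bigl(\tfrac9{32}\rho_j-\tfrac34|t-\theta_j|\bigr)<0\quad\text{if }|t-\theta_j|>\tfrac38\rho_j.$$
So outside $I_j$ the value and derivative of the loss depend only on $\xi_1,\dots,\xi_j$.

Since $|\theta_d-\theta_j|\le\rho_j/7$, the maximum equals $\varphi_d$ on the averaging window around $\theta_d$. Thus the loss is at most $b_d+M_d\rho_d/16$ at $\theta_d$. By Jensen's inequality it is at least $b_d+M_d\rho_d/2$ outside $I_d$. The difference exceeds $3\varepsilon$, and the point whose $m$ coordinates are the respective $\theta_d$ lies in $Q$.

At an evaluation $(k,t)$, disclose further signs of this loss until $t$ is outside the current $I_j$ or all signs are known. The disclosed signs determine the answer. Each disclosure ends this process with conditional probability at least $1/2$, so an evaluation discloses at most two signs on average.

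Treat the coordinates of the output $\hat x$ as $m$ more evaluations. The expected number of coordinates that lie in their $I_d$ is then at most $2(N_g+m)/d$. If $N_g\le md/8$, this is at most $m/2$, and the expected error exceeds $\varepsilon$. Averaging over the signs proves

**Theorem 2.** *Let $n\ge m$ and $\varepsilon\le cMR/\sqrt m$. Every randomized method with expected error at most $\varepsilon$ on the class of Theorem 1 needs*
$$N_g\ge c\,m\ln\frac{MR}{\varepsilon\sqrt m}$$
*in the worst case. This holds even for $f=0$, orthonormal $a_k$, and losses with $(2M^2/\varepsilon)$-Lipschitz derivatives.*

For $\varepsilon\le cMR/m$ this matches Theorem 1. With zero losses, randomized methods need $N_f=\Omega(\sqrt{L_fR^2/\varepsilon})$ on the ball in sufficiently high dimension [5, Theorem 7, with two summands]. Both optimal counts are therefore attained together.

### A lower bound for nonconvex losses

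We now show that (3) fails without convexity of the losses. We start from the resisting oracle of [10] with a smoothed maximum, as in [12]. There, each gradient of $F$ can reveal one new direction. Our addition is to remove this direction from $\nabla f$ and carry it in $\nabla g$, using localized perturbations of losses that have not been evaluated at the relevant arguments.

Fix integers $T\ge4$ and $B\ge100$, and put
$$N=TB,\quad n=4N,\quad \eta=N^{-5},\quad D=32N^2,\quad \tau=C_0B^3,\quad \beta=C_1B\ln^3N,$$
where $C_0,C_1$ are large absolute constants. During the construction we use $\|a_k\|=\sqrt n$. The symbols $\mathsf P$ and $\mathsf E$ denote the fraction of, and the average over, the indices $k$.

**Step 1. The features.** Let $a$ be uniform on the sphere of radius $\sqrt n$, and let $e$ be a unit vector. The variable $\langle a,e\rangle$ has variance 1 and two-sided tails at most $2\exp(-t^2/2)$. Its density is symmetric, unimodal and at most $\min\{1/2,1/(2|t|)\}$.

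Slabs have VC dimension $O(n)$, so the uniform law of large numbers [13, Section 8.3] applies. For $m\ge Cn/\eta^2$ it gives $a_1,\dots,a_m$ whose empirical measure is within $\eta$ of the spherical measure on every slab. Hence, for all $z$, $r\ge0$ and $\sigma\in\{0,\tau\}$,
$$\mathsf P\{|\langle a_k,z\rangle-\sigma|\le r\}\le\frac{2r}{\max\{\|z\|,\sigma\}}+\eta,\tag{4}$$
whenever the denominator is nonzero. Also,
$$\mathsf P\{|\langle a_k,z\rangle|>\Lambda\|z\|\}\le3\eta,\qquad \Lambda=\sqrt{10\ln N}.\tag{5}$$
For every set $G$ of at least $m/2$ indices, the matrix $\Sigma_G=\frac1m\sum_{k\in G}a_ka_k^{\top}$ satisfies
$$I/320\preceq\Sigma_G\preceq2I.\tag{6}$$
The lower bound follows from (4) with $r=1/8$. The upper bound follows from $\mathsf E\langle a_k,e\rangle^2\le1+n\eta$.

**Step 2. The objective.** For $z\in\mathbb R^T$ let
$$\Psi(z)=\max\Bigl\{\sum_jp_j(z_j-2j)-\tfrac12\|p\|^2:\ p\ge0,\ \sum_jp_j=1\Bigr\}.$$
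This function is convex. Its gradient $p(z)$ is the projection of $(z_j-2j)_j$ onto the simplex. It is therefore 1-Lipschitz and has the form $p_j=(z_j-2j-\theta)_+$ for some $\theta$. Since every $p_i\le1$,
$$z_j=0,\ p_j(z)>0\quad\Longrightarrow\quad z_i<1-2(j-i)\le-(j-i)\quad\text{for all }i<j.\tag{7}$$

We will choose orthonormal vectors $v_1,\dots,v_T$ and set
$$F(x)=\Psi(\langle v_1,x\rangle,\dots,\langle v_T,x\rangle)+\frac\mu2\|x\|^2,\qquad \mu=\frac1{12T^2}.$$
Here $F(0)=-5/2$. The point $-12T\sum_jv_j$ gives $F_*\le-6T-5/2$, and the uniform $p$ gives $F_*\ge-7T-2$. If $\hat x\perp v_T$, then $F(\hat x)\ge-2T-1/2$. With $\Delta=7T$ we get
$$F(0)-F_*\le\Delta,\qquad F(\hat x)-F_*>\Delta/2\quad\text{for }\hat x\perp v_T.\tag{8}$$

The split of $F$ will be
$$g_k(t)=-\frac\beta2t^2+\sum_s\pi_{s,k}(t),\qquad f=F-g,$$
with one perturbation $\pi_{s,k}$ for each stage of the run. Write $P_s(x)=\mathsf E\,\pi_{s,k}(\langle a_k,x\rangle)$. Let $g_k^{(s)}$ and $g^{(s)}$ denote $g_k$ and $g$ with only the perturbations of the stages before $s$ included.

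**Step 3. The answers.** Fix a deterministic method and any unit vector $v_1$. In stage $s$ the vectors $v_1,\dots,v_s$ are already chosen. Put
$$z^s(x)=(\langle v_1,x\rangle,\dots,\langle v_s,x\rangle,0,\dots,0),\qquad q_s(x)=p_{s+1}(z^s(x)).$$
The function $q_s$ is 1-Lipschitz with values in $[0,1]$. By (7), $p_j(z^s(x))=0$ for $j\ge s+2$.

A loss evaluation is answered according to $g_k^{(s)}$. A call to $f$ at $y$ receives the value and gradient
$$\Psi(z^s(y))+\frac\mu2\|y\|^2-g^{(s)}(y),\qquad \sum_{j\le s}p_j(z^s(y))v_j+\mu y-\nabla g^{(s)}(y).$$
Thus the term $q_s(y)v_{s+1}$ is left out of the gradient.

Let $X_s$ be the set of points at which calls to $f$ are answered in stage $s$, and let $Y_s=\{y\in X_s:q_s(y)>0\}$. Call an index $k$ *blocked* if $g_k$ has been evaluated, in any stage so far, within distance $2\tau$ of $\langle a_k,y\rangle$ for some $y\in Y_s$.

The stage is closed before a request is answered in two cases:

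- (a) the request is a call to $f$, and $B$ such calls have been answered in this stage;
- (b) rule (a) does not apply, but answering would make more than $m/4$ indices blocked.

The pending request passes to the next stage. The last stage is closed when the method outputs $\hat x$.

At each closing, $v_{s+1}$ will be orthogonal to $v_1,\dots,v_s$ and to all points submitted to $f$ so far, including a pending point or the output. Suppose $q_s(y)>0$, and $y'$ was submitted by the closing of a stage $r<s$. Then $y'\perp v_{r+1},\dots,v_s$, and (7) gives
$$q_s(y')=0,\qquad \|y-y'\|\ge\Bigl(\sum_{i=1}^{s-r}i^2\Bigr)^{1/2}\ge\tfrac12(s-r)^{3/2}.\tag{9}$$

**Step 4. Closing a stage.** Let $X=X_1\cup\dots\cup X_s$, so $|X|\le N$. Let $G$ consist of the unblocked indices $k$ that satisfy
$$|\langle a_k,y-y'\rangle|\ge\|y-y'\|/D\qquad(y,y'\in X),\tag{10}$$
$$|\langle a_k,y'-y\rangle-\tau|>1/B\qquad(y\in Y_s,\ y'\in X).\tag{11}$$
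By (4), condition (10) fails for at most $1/16$ of the indices. By (4) and (9), condition (11) fails for a fraction at most
$$2B\sum_{i\ge0}\frac1{\max\{\tau,i^{3/2}/2\}}+N^2\eta\le CB\tau^{-1/3}+N^2\eta\le\frac18$$
when $C_0$ is large. At most $m/4$ indices are blocked, so $|G|\ge m/2$.

For $k\in G$, let $\ell_{s,k}$ be the piecewise linear interpolant of the values $q_s(y)$ at the nodes $\langle a_k,y\rangle$, $y\in X$, constant beyond the extreme nodes. By (10), $|\ell_{s,k}'|\le D$. Define
$$\chi_{s,k}(t)=\max_{y\in Y_s}\bigl(1-B|t-\langle a_k,y\rangle|\bigr)_+,\qquad h_{s,k}=\chi_{s,k}\,\ell_{s,k},$$
$$\pi_{s,k}(t)=\langle a_k,u_s\rangle\int_{t-\tau}^th_{s,k},$$
where the vector $u_s$ is chosen below. If $k\notin G$ or $Y_s$ is empty, all these functions are zero.

Since $G$ contains no blocked index, $\pi_{s,k}$ vanishes near every point where $g_k$ has been evaluated. At a node $t=\langle a_k,y\rangle$, $k\in G$, we have $h_{s,k}(t)=q_s(y)$, and (11) gives $h_{s,k}(t-\tau)=0$. Therefore
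$$\nabla P_s(y)=q_s(y)\,\Sigma_Gu_s,\qquad y\in X.\tag{12}$$

Set $v_{s+1}=\Sigma_Gu_s$. Require the orthogonality stated in Step 3, and require $P_s(y)=0$ for all $y\in X$. These are at most $T+2N+1<n$ homogeneous linear conditions on $u_s$. By (6) there is a solution with $\|v_{s+1}\|=1$ and $\|u_s\|\le320$. After the last stage, choose the remaining $v_j$ orthogonal to all submitted points, the output and the preceding $v_i$.

All answers agree with the final instance. For loss evaluations, this holds because later perturbations vanish near evaluated points. For $y\in X_s$, we have $P_r(y)=0$ when $r\ge s$. By (9) and (12), $\nabla P_r(y)=0$ when $r>s$. Finally, $\nabla P_s(y)=q_s(y)v_{s+1}$ cancels exactly the term of $\nabla F(y)$ that was left out.

**Step 5. The number of stages.** Put $J=\lceil CB^4\rceil$ and suppose
$$N_f\le TB/4,\qquad N_g\le mT/(32J).\tag{13}$$
Rule (a) closes at most $T/4$ stages.

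Suppose rule (b) has closed $b$ stages. Select at least $b/J$ of them whose numbers are at least $J$ apart. For a selected stage $s$, let $Y_s^+$ be $Y_s$ together with the pending point, if there is one with $q_s>0$. Then $|Y_s^+|\le B$. More than $m/4$ indices $k$ have an evaluation within $2\tau$ of $\langle a_k,Y_s^+\rangle$.

Consider the indices for which $\langle a_k,Y_s^+\rangle$ comes within $4\tau$ of the corresponding set of an earlier selected stage. By (4) and (9), their fraction is at most
$$16B^2\tau\sum_{i\ge1}(iJ)^{-3/2}+N^2\eta\le1/8.$$
So each selected stage accounts for at least $m/8$ evaluations not counted before. It follows that $b\le8JN_g/m\le T/4$.

These counts hold throughout the run, which therefore ends in a stage $s\le T/2+1<T$. Hence $\hat x\perp v_T$, and (8) applies.

**Step 6. Smoothness.** Individual perturbations can have large curvature. We show that their total does not. Fix $x$ and put $t_k=\langle a_k,x\rangle$. For almost every $x$, none of the numbers $t_k$, $t_k-\tau$ is a breakpoint. We first prove
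$$\sum_s\mathsf E\,|h_{s,k}'(t_k-\sigma)|\le CB\ln N,\qquad \sigma\in\{0,\tau\},\tag{14}$$
using $|h'|\le|\chi'|+|\ell'|$.

Let $d_s=\operatorname{dist}(x,Y_s)$, and let $s_0$ minimize $d_s$. By (9), $d_s\ge\frac14|s-s_0|^{3/2}$. Thus $\sum_s\min\{1,1/d_s\}\le C$, and only $s_0$ can have $d_s<1/4$. By (4),
$$\mathsf E|\chi_{s,k}'(t_k-\sigma)|\le B\min\{1,2/d_s\}+B^2\eta,$$
which sums over $s$ to $O(B)$.

Next let $t$ lie between adjacent nodes $t',t''$ with values $q',q''$. For any number $\alpha$,
$$|\ell'(t)|=\frac{|q'-q''|}{|t-t'|+|t-t''|}\le\max\Bigl\{\frac{|q'-\alpha|}{|t-t'|},\frac{|q''-\alpha|}{|t-t''|}\Bigr\}.$$
Together with $|\ell'|\le D$, this gives
$$|\ell_{s,k}'(t_k-\sigma)|\le\sum_{y\in X_1\cup\dots\cup X_s}\min\Bigl\{D,\frac{|q_s(y)-\alpha|}{|\langle a_k,x-y\rangle-\sigma|}\Bigr\}.$$
Put $\omega_y=2|q_s(y)-\alpha|/\max\{\|x-y\|,\sigma\}$. By (4), the average over $k$ of the term for $y$ is at most
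$$\int_0^D\min\{1,\omega_y/\lambda\}\,d\lambda+D\eta\le C\omega_y\ln N+CN^{-2}.$$
There are at most $N^2$ pairs $(s,y)$, so it remains to bound the sum of the $\omega_y$ by $O(B)$.

- If $\sigma=\tau$ or $d_s\ge1/4$, take $\alpha=0$. Only the points of $Y_s$ contribute, and they give at most $CB\min\{1,1/d_s\}$. The sum over these stages is $O(B)$.
- For the one possible remaining stage, take $\alpha=q_s(x)$. Then $\omega_y\le2\min\{1,1/\|x-y\|\}$. For $y\in X_r$ with $r<s$, inequality (9) and $d_s<1/4$ give $\|x-y\|\ge\frac14(s-r)^{3/2}$. The sum is again $O(B)$.

This proves (14). For a unit vector $e$ we have
$$\Bigl|\sum_s\langle\nabla^2P_s(x)e,e\rangle\Bigr|\le\sum_s\mathsf E\Bigl[|\langle a_k,u_s\rangle|\,\langle a_k,e\rangle^2\bigl(|h_{s,k}'(t_k)|+|h_{s,k}'(t_k-\tau)|\bigr)\Bigr].$$
The terms with $|\langle a_k,u_s\rangle|\le320\Lambda$ and $|\langle a_k,e\rangle|\le\Lambda$ contribute $O(\Lambda^3B\ln N)$ by (14). Since $|h'|\le2D$, the others contribute $O(T\eta n^{3/2}D)=O(1)$ by (5).

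This estimate does not involve $\beta$, so for large $C_1$ the total is at most $\beta/320$. By (6), $g$ is then concave, and so $f=F-g$ is convex. Both have $3\beta$-Lipschitz gradients. Each $g_k'$ has Lipschitz constant $O(\beta+T\sqrt nD)$.

**Step 7. The parameters.** The ratio $3\beta/\mu$ is at most $C_2T^2B\ln^3N$ for an absolute constant $C_2$. Given $\kappa\ge3$ and $\nu\ge1$, choose
$$B=\lceil64C_2\nu^2\ln^3\kappa\rceil,\qquad T=\Bigl\lfloor\sqrt{\kappa/(C_2B\ln^3\kappa)}\Bigr\rfloor.$$
If $\sqrt\kappa\ge C\nu^9\ln^{15}\kappa$, then $T\ge4$, $N\le\kappa$ and $3\beta/\mu\le\kappa$. The budgets in (13) satisfy
$$TB/4\ge\nu\sqrt\kappa,\qquad \frac{T}{32J}\ge\frac{c\sqrt\kappa}{\nu^9\ln^{15}\kappa}.$$
Any $m\ge\kappa^{12}$ suffices in Step 1. Finally, absorb the factor $\sqrt n$ into the losses, and rescale $x$ and $F$ to obtain any prescribed $\mu$ and $\Delta$. We arrive at

**Theorem 3.** *Let $\mu,\Delta>0$, $\kappa=L/\mu\ge3$ and $\nu\ge1$. Suppose that $\sqrt\kappa\ge C\nu^9\ln^{15}\kappa$ and $m\ge\kappa^{12}$. There are unit vectors $a_1,\dots,a_m\in\mathbb R^n$, $n\le4\kappa$, with the following property. For every deterministic method that knows these vectors and uses*
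$$N_f\le\nu\sqrt\kappa,\qquad N_g\le\frac{c\,m\sqrt\kappa}{\nu^9\ln^{15}\kappa},$$
*there is an instance of (1) on $\mathbb R^n$ such that:*

1. *$f$ is convex, and $\nabla f$ and $\nabla g$ are $L$-Lipschitz;*
2. *the losses, which need not be convex, have $\kappa^5L$-Lipschitz derivatives;*
3. *$F$ is $\mu$-strongly convex and $F(0)-F_*\le\Delta$;*
4. *the output satisfies $F(\hat x)-F_*>\Delta/2$.*

Note that on this class the fast gradient method reaches accuracy $\Delta/2$ with $N_f=O(\sqrt\kappa)$ and $N_g=O(m\sqrt\kappa)$. Theorem 3 is therefore tight up to logarithms whenever $\nu$ is polylogarithmic in $\kappa$. If the losses in the same class are also convex, (3) gives $N_f=O(\sqrt\kappa)$ and $N_g=O(m\ln\kappa)$.

Note also that the perturbations are placed after the queries are seen. Theorem 3 thus says nothing about randomized methods. It also leaves open the case of convex losses with a nonconvex $L$-smooth term $f$.

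## 3. Application

The example of [1, Section 3] is
$$F(x)=\frac12\langle x,Sx\rangle+\frac1m\sum_{k=1}^mg_k(\langle a_k,x\rangle),$$
where $S\succeq0$, $\lambda=\lambda_{\max}(S)\le1/(\varepsilon m)$, $\|a_k\|^2\le s$ and $\|x_*\|\le R$. Take the losses to be convex and 1-Lipschitz, smoothed so that their derivatives are $O(1/\varepsilon)$-Lipschitz. Assume $\varepsilon\le cR\sqrt{s/m}$.

After normalizing the $a_k$, Theorem 1 applies with $M=\sqrt s$. Theorem 2 applies in dimension $n=ms$: take $S=0$ and let the $a_k$ be the indicators of disjoint blocks of $s$ coordinates. Table 1 compares the counts.

| Method | Products $Sx$ | Loss evaluations | Reference |
|---|---|---|---|
| Fast gradient method | $O(R\sqrt s/\varepsilon)$ | $O(mR\sqrt s/\varepsilon)$ | see [1] |
| Sliding with variance reduction | $\tilde O(1+\sqrt{\lambda R^2/\varepsilon})$ | $\tilde O(R\sqrt{ms}/\varepsilon)$ | [1] |
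| Piecewise linear models | $O(1+\sqrt{\lambda R^2/\varepsilon})$ | $O(m\ln(R\sqrt s/\varepsilon))$ | Theorem 1 |
| Any randomized method | unrestricted | $\Omega(m\ln(R\sqrt{s/m}/\varepsilon))$ | Theorem 2 |

*Table 1. Oracle counts for convex losses.*

Up to logarithms, the method of [1] makes $K=R\sqrt{s/m}/\varepsilon$ evaluations per loss. For any fixed $\alpha>0$ and $K\ge Cm^{\alpha}$, the optimal number per loss in high dimension is $\Theta(\ln K)$, with constants depending on $\alpha$.

This comparison concerns oracle calls only. The method of Theorem 1 solves auxiliary problems involving the known vectors $a_k$, and we claim no improvement of the arithmetic cost in [1].
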